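\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{A short proof of consistency and concentration for the sphere depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sphere depth of Castellanos, Mozharovskyi, d'Alch\'e-Buc and Janati is a smooth variant of the halfspace depth, designed for multimodal data. Its consistency and concentration were originally derived from bracketing numbers, chaining and two covering arguments. We replace all of these by one Fourier integral, in which the point under study appears only through a factor of modulus one. The resulting proof is about a page long. It gives almost sure convergence uniformly on $\R^d$ and the rate $n^{-1/2}$ in mean, for every distribution. We also correct the concentration inequality, whose printed form lacks a factor $2$ in front of the Rademacher complexity. We prove it with this factor and a better exponent. The printed form is shown to hold for all large samples from a fixed distribution, but to be false in general: no factor below $2$ works.
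\end{abstract}

\section{INTRODUCTION}

A data depth ranks the points of $\R^d$ from the most central to the most outlying with respect to a distribution. The halfspace depth \citep{tukey} assigns to a point the least mass of a halfspace whose boundary passes through it. To handle data with several modes, \citet{cmdj} use balls of a fixed radius in place of halfspaces and smooth their indicators by a sigmoid. They call the result the sphere depth. Their main theorem says that the sample sphere depth is consistent, that it concentrates around the population depth, and that consistency is uniform on the support for absolutely continuous distributions with bounded support.

Their proof has many steps. A Lipschitz estimate and a covering of the sphere bound a bracketing number. This bound is fed into a Glivenko--Cantelli theorem and into Dudley's chaining integral. Symmetrization and McDiarmid's inequality give concentration at one point. Uniformity then takes a second Lipschitz estimate, a second covering and a union bound.

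Most of this can be avoided, because the smoothed indicators are all translates of one function. In the Fourier domain a translation only changes the phase, so a single bound serves all balls at once.

\paragraph{Related work}
We know of no proof of the theorem other than the original one. Its consistency statements could also be deduced from a general uniform law of large numbers, for Vapnik--Chervonenkis classes \citep{vdvw} or for equicontinuous families \citep{rao}. This would move the counting or compactness argument into the quoted result. Our proof needs only the law of large numbers for bounded scalar variables.

The tools we use are classical. Controlling a kernel average by the empirical characteristic function is the idea of \citet{parzen}, who used it for density estimation. The closest work on depths is that of \citet{wynne}. They obtain uniform consistency and rates for $h$-depths with a positive definite kernel, and relate these depths to characteristic functions. The sphere depth is the minimum over a sphere of an $h$-depth, and we use integrability of the Fourier transform in place of positive definiteness. For the related loss depths, \citet{risk} observe that a bound on the error which does not involve the point is automatically uniform. For the spatial depth, \citet{gnettner} give a covering-free proof by a different method. Finally, combining symmetrization \citep{gine} with bounded differences \citep{mcdiarmid} is standard \citep{bartlett}. It is the one part of the original argument that we keep, and we prove both ingredients.

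\paragraph{Contributions}
\begin{enumerate}
\item We obtain both consistency statements from one inequality, with no covering, bracketing, chaining or Lipschitz estimate. The assumptions on the distribution disappear.
\item We prove the concentration inequality with twice the Rademacher complexity, which is the term the original argument produces, and with exponent $2nt^2$ in place of $nt^2/2$.
\item We show that this correction is unavoidable, and we recover the printed inequality for large deviations and for large samples.
\end{enumerate}

Section~\ref{sec:depth} recalls the depth. Section~\ref{sec:main} contains the theorem and its proof. Section~\ref{sec:constant} deals with the factor $2$ and is not needed for that proof.

\paragraph{Notation}
Throughout, $P$ is a probability distribution on $\R^d$, the variables $X_1,X_2,\dots$ are i.i.d.\ with law $P$, and $P_n$ is the empirical measure of the first $n$ of them. We write $Pf=\int f\,dP$. The norm $\|\cdot\|$ is Euclidean and $\Sph(z,r)=\{c:\|c-z\|=r\}$. We set $\sig_s(y)=1/(1+e^{-y/s})$ and $\sig=\sig_1$.

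\section{SPHERE DEPTH AND TRANSLATES}\label{sec:depth}

Fix $r,s>0$ and let
\[
g(x)=\sig_s(r^2-\|x\|^2),\qquad g_c(x)=g(x-c).
\]
The function $g_c$ takes values in $[0,1]$ and is a smoothed indicator of the ball with center $c$ and radius $r$. The sphere depth of $z\in\R^d$ is
\[
SD^r_s(z|P)=\inf_{c\in\Sph(z,r)}Pg_c .
\]
We abbreviate $D(z)=SD^r_s(z|P)$ and $D_n(z)=SD^r_s(z|P_n)$. These quantities are continuous in $z$, and $Pg_c$, $P_ng_c$ are continuous in $c$. All suprema and infima below can therefore be taken over countable sets, and are measurable.

\section{CONSISTENCY AND CONCENTRATION}\label{sec:main}

\paragraph{Notation and definitions}
Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, independent of everything else. \citet{cmdj} work with the class $\mathcal F_z=\{-g_c:c\in\Sph(z,r)\}$. By symmetry of the signs, their Rademacher complexity $R_{P,n}(\mathcal F_z)$ equals
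\[
R_n=\E\sup_{c\in\Sph(z,r)}\frac1n\sum_{i=1}^n\sigma_ig_c(X_i).
\]
The uniform error is $\Delta_n=\sup_{z\in\R^d}|D_n(z)-D(z)|$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $r,s>0$ and let $P$ be any probability distribution on $\R^d$.
\begin{itemize}
\item[(i)] Almost surely $\Delta_n\to0$. Moreover $\E\Delta_n\le C/\sqrt n$, where $C$ depends only on $d,r,s$.
\item[(ii)] For all $z\in\R^d$, $n\ge1$ and $t\ge0$,
\[
\Prob\big(|D_n(z)-D(z)|>2R_n+t\big)\le2e^{-2nt^2}.
\]
\end{itemize}
\end{theorem}

Theorem~1 of \citet{cmdj} makes three assertions. The first is consistency at each point. The third is convergence in probability, uniformly on the support, when $P$ is absolutely continuous with bounded support. Both are contained in (i). The second is printed as
\begin{equation}\label{eq:printed}
\Prob\big(|D_n(z)-D(z)|>R_n+t\big)\le2e^{-nt^2/2}.
\end{equation}
The symmetrization bound invoked in their appendix is $2R_n$, and the factor $2$ is lost in the statement. Part (ii) implies \eqref{eq:printed} with this factor restored. It also implies \eqref{eq:printed} as written if the complexity is normalized by $2/n$, as in \citet{bartlett}. With the normalization $1/n$, we show in Section~\ref{sec:constant} that \eqref{eq:printed} can fail.

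\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Proof of consistency}
Since $\partial_jg=-(2x_j/s)\,g\,(1-g)$, every partial derivative of $g$, of any order, is $g$ times a polynomial in $x$ and $g$. As $0\le g(x)\le e^{(r^2-\|x\|^2)/s}$, it follows that $g$ is a Schwartz function. By Fourier inversion (Appendix~\ref{app:reminder}),
\begin{equation}\label{eq:inversion}
g(x)=\int_{\R^d}e^{\ii\langle\omega,x\rangle}w(\omega)\,d\omega,
\qquad\text{with}\quad C:=\int_{\R^d}|w(\omega)|\,d\omega<\infty .
\end{equation}
Let $\phi$ and $\phi_n$ be the characteristic functions of $P$ and $P_n$. Evaluating \eqref{eq:inversion} at $x-c$ and integrating in $x$ gives
\[
P_ng_c-Pg_c=\int e^{-\ii\langle\omega,c\rangle}\big(\phi_n(\omega)-\phi(\omega)\big)w(\omega)\,d\omega .
\]
The center $c$ appears only in a factor of modulus one. The infima of two functions over the same set differ by at most their uniform distance, so
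\begin{equation}\label{eq:key}
\Delta_n\le\sup_{c\in\R^d}|P_ng_c-Pg_c|\le\int|\phi_n(\omega)-\phi(\omega)|\,|w(\omega)|\,d\omega .
\end{equation}

For fixed $\omega$, the number $\phi_n(\omega)$ is an average of $n$ i.i.d.\ variables of modulus one and mean $\phi(\omega)$. Hence $\E|\phi_n(\omega)-\phi(\omega)|^2\le1/n$, and \eqref{eq:key} gives $\E\Delta_n\le C/\sqrt n$. By the strong law of large numbers, $\phi_n(\omega)\to\phi(\omega)$ almost surely for each $\omega$. By Fubini's theorem, almost surely this convergence holds for almost every $\omega$. The integrand in \eqref{eq:key} is at most $2|w|$, so dominated convergence gives $\Delta_n\to0$ almost surely. This proves (i).

\paragraph{Proof of the concentration bound}
Fix $z$, let $c$ range over $\Sph(z,r)$, and consider the bias $b_n=D(z)-\E D_n(z)$. For every $c$ we have $\E D_n(z)\le\E P_ng_c=Pg_c$, so $b_n\ge0$. If $X_1',\dots,X_n'$ is an independent copy of the sample, then
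\begin{align}
b_n\le\E\sup_c\,(Pg_c-P_ng_c)
&\le\E\sup_c\frac1n\sum_{i=1}^n\big(g_c(X_i')-g_c(X_i)\big)\nonumber\\
&=\E\sup_c\frac1n\sum_{i=1}^n\sigma_i\big(g_c(X_i')-g_c(X_i)\big)\le2R_n.\label{eq:sym}
\end{align}
The second inequality moves the expectation over the copy outside the supremum. The equality holds because exchanging $X_i$ with $X_i'$ preserves the joint law. The last step splits the supremum in two.

Changing one observation changes each $P_ng_c$ by at most $1/n$, and hence changes their infimum $D_n(z)$ by at most $1/n$. The bounded differences inequality (Lemma~\ref{lem:bd}, proved in Appendix~\ref{app:reminder}) gives
\begin{equation}\label{eq:centered}
\Prob\big(|D_n(z)-\E D_n(z)|>t\big)\le2e^{-2nt^2}.
\end{equation}
Since $|\E D_n(z)-D(z)|=b_n\le2R_n$, this proves (ii).\qed

\subsection{Consequence for homogeneity tests}

Two of the conditions of \citet{zuo} for the asymptotic normality of depth-based rank statistics are that $\Delta_n\to0$ almost surely and that $\E\Delta_n=O(n^{-1/2})$. \citet{cmdj} work with weaker versions, restricted to a bounded support and with an extra logarithm, and adapt the argument of Zuo and He accordingly. Part (i) supplies these two conditions in their original form.

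\section{THE FACTOR IN FRONT OF THE COMPLEXITY}\label{sec:constant}

The inequality \eqref{eq:printed} is valid, exactly as printed, in two regimes.

\begin{proposition}\label{prop:true}
Fix $d,r,s,P$ and $z$.
\begin{itemize}
\item[(i)] For every $n$, inequality \eqref{eq:printed} holds for all $t\ge2R_n$.
\item[(ii)] There is $n_0$ such that \eqref{eq:printed} holds for all $n\ge n_0$ and all $t\ge0$.
\end{itemize}
\end{proposition}

It is not valid for all values of the parameters, and the factor $2$ in Theorem~\ref{thm:main} is the best possible.

\begin{proposition}\label{prop:false}
For $n\ge1$, take $d=r=n^2$, $s=1$ and $z=0$. There are finitely supported distributions $P=P^{(n)}$ on $\R^d$ such that, for every $\kappa\in[0,2)$ and $t=(2-\kappa)/400$,
\[
\Prob\big(D(0)-D_n(0)>\kappa R_n+t\big)\longrightarrow1\qquad(n\to\infty).
\]
For $n=10^6$ and $t=1/400$, the left side of \eqref{eq:printed} exceeds $0.9$ and its right side is below $0.1$.
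\end{proposition}

In this example a heavy atom holds the optimal center near one direction, and the corresponding ball contains many light atoms. A sample sees few of them, and a small move of the center excludes all those it sees. The sample depth thus loses their whole mass, whereas the Rademacher average gains only half of it. Both propositions are proved in Appendix~\ref{app:proofs}.

\section{Conclusion}

The uniform error of the sample sphere depth is at most a weighted $L^1$ distance between two characteristic functions. Consistency is therefore a consequence of the scalar law of large numbers, for any distribution. Concentration follows by bounding the bias and the fluctuation separately, and the factor $2$ in the bound on the bias is sharp. The constant $C$ produced by the Fourier argument depends on $d$. For readers interested in high dimension, Appendix~\ref{app:dim} gives an explicit constant that does not.

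\appendix

\section{REMINDER}\label{app:reminder}

\subsection{Fourier inversion}
A Schwartz function on $\R^d$ is a smooth function which, together with all its partial derivatives, decays faster than every power of $1/\|x\|$. For such a function $g$, the transform $w(\omega)=(2\pi)^{-d}\int e^{-\ii\langle\omega,x\rangle}g(x)\,dx$ is again a Schwartz function, hence integrable, and $g(x)=\int e^{\ii\langle\omega,x\rangle}w(\omega)\,d\omega$ for every $x$ \citep[Chapter~6]{stein}.

\subsection{Bounded differences}
We include the usual proof for completeness.

\begin{lemma}[\citealp{mcdiarmid}]\label{lem:bd}
Let $F$ be a measurable function of the independent variables $X_1,\dots,X_n$ that changes by at most $1/n$ when one argument is changed. Then $\Prob(|F-\E F|>t)\le2e^{-2nt^2}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Write $F-\E F=\sum_iV_i$, where
\[
V_i=\E[F\,|\,X_1,\dots,X_i]-\E[F\,|\,X_1,\dots,X_{i-1}].
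\]
Given $X_1,\dots,X_{i-1}$, the variable $V_i$ is centered and, by independence, lies in an interval of length $1/n$. Let $\Lambda(\lambda)$ be the logarithm of the conditional expectation of $e^{\lambda V_i}$. Then $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''(\lambda)$ is the variance of a law on that interval, so it is at most $1/(4n^2)$. Thus $\Lambda(\lambda)\le\lambda^2/(8n^2)$. Conditioning successively gives $\E e^{\lambda(F-\E F)}\le e^{\lambda^2/(8n)}$. Apply Markov's inequality with $\lambda=\pm4nt$.
\end{proof}

\section{PROOFS FOR SECTION~\ref{sec:constant}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:true}}

By \eqref{eq:centered} with $t/2$ in place of $t$, inequality \eqref{eq:printed} holds whenever $b_n\le R_n+t/2$. Since $b_n\le2R_n$, this proves (i).

Inequality \eqref{eq:printed} is trivial for $t\le1/\sqrt n$, because $2e^{-1/2}>1$. For (ii) it is therefore enough to have $b_n\le R_n+1/(2\sqrt n)$ for large $n$. We show that
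\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\sqrt n\,(b_n-R_n)\le0 .
\end{equation}
We use the central limit theorem in a separable real Hilbert space: if the $Y_i$ are i.i.d., centered and square integrable, then $n^{-1/2}\sum_{i\le n}Y_i$ converges in law to the centered Gaussian vector with the covariance of $Y_1$ \citep[Chapter~10]{lt}.

Let $H$ be the space of complex functions in $L^2(|w(\omega)|\,d\omega)$, regarded as a real Hilbert space. The random function $Z_i:\omega\mapsto e^{\ii\langle\omega,X_i\rangle}$ has norm $\sqrt C$ and mean $\phi$ in $H$. The functional
\[
\Phi(y)=\sup_{c\in\Sph(z,r)}\operatorname{Re}\int e^{-\ii\langle\omega,c\rangle}y(\omega)w(\omega)\,d\omega
\]
is convex and $\sqrt C$-Lipschitz on $H$, and vanishes at $0$. By \eqref{eq:inversion} and the first inequality in \eqref{eq:sym},
\[
\sqrt n\,b_n\le\E\,\Phi\Big(\frac1{\sqrt n}\sum_{i=1}^n(\phi-Z_i)\Big),
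\qquad
\sqrt n\,R_n=\E\,\Phi\Big(\frac1{\sqrt n}\sum_{i=1}^n\sigma_iZ_i\Big).
\]
The first normalized sum converges in law to a centered Gaussian vector $G$ with covariance $\E[Z_1\otimes Z_1]-\phi\otimes\phi$. The second has covariance $\E[Z_1\otimes Z_1]$, so it converges in law to $G+\xi\phi$, where $\xi$ is a standard normal variable independent of $G$. Both sums have second moment at most $C$. By uniform integrability, the two expectations converge to $\E\Phi(G)$ and $\E\Phi(G+\xi\phi)$. Jensen's inequality in $\xi$ gives $\E\Phi(G)\le\E\Phi(G+\xi\phi)$, and \eqref{eq:limsup} follows.\qed

\subsection{Proof of Proposition~\ref{prop:false}}

Let $e_1,\dots,e_d$ be the standard basis and let $v=(1/n,\dots,1/n)$, a unit vector since $d=n^2$. Put
\[
p=\frac1{100},\qquad x_0=-\frac{v}{2d},\qquad P=(1-p)\,\delta_{x_0}+\frac pd\sum_{j=1}^d\delta_{e_j}.
\]
The centers are $c=ru$ with $\|u\|=1$. Write $\theta=1-\langle u,v\rangle=\|u-v\|^2/2\in[0,2]$. Since $r=d$, we have $r^2-\|x-c\|^2=2d\langle u,x\rangle-\|x\|^2$, and so
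\[
g_c(e_j)=\sig(2n^2u_j-1),\qquad g_c(x_0)=\sig\Big(\theta-1-\frac1{4d^2}\Big).
\]
Set $a=\sig(-1-1/(4d^2))$ and $\eta=\sig(1-n)\le e^{1-n}$. On $[-2,2]$ we have $1/10\le\sig'\le1/4$, whence
\begin{equation}\label{eq:heavy}
a+\theta/10\le g_c(x_0)\le a+\theta/4 .
\end{equation}

\paragraph{Population depth}
Each index $j$ with $u_j<1/(2n)$ contributes at least $1/(4d)$ to $\|u-v\|^2=2\theta$. There are thus at most $8\theta d$ such indices. Every other index has $g_c(e_j)\ge\sig(n-1)=1-\eta$. By \eqref{eq:heavy}, and because $(1-p)/10\ge8p$,
\[
Pg_c\ge(1-p)(a+\theta/10)+p(1-8\theta-\eta)\ge(1-p)a+p-\eta .
\]
This holds for every center, so $D(0)\ge(1-p)a+p-\eta$.

\paragraph{Sample depth}
Take $u_j=-1/n$ if $e_j$ occurs in the sample and $u_j=1/n$ otherwise. This unit vector differs from $v$ in at most $n$ coordinates, so $\theta\le2/n$. Then $g_c(x_0)\le a+1/(2n)$ by \eqref{eq:heavy}, and $g_c(e_j)=\sig(-2n-1)\le\eta$ for every sampled $e_j$. Hence $D_n(0)\le a\,P_n(\{x_0\})+1/(2n)+\eta$. Taking expectations,
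\[
b_n\ge p-\frac1{2n}-2\eta .
\]

\paragraph{Rademacher complexity}
For every center $c$,
\[
\sum_{i=1}^n\sigma_ig_c(X_i)\le\Big|\sum_{i:X_i=x_0}\sigma_i\Big|+\#\{i:X_i\ne x_0,\ \sigma_i=1\}.
\]
The first term has expectation at most $\sqrt n$ and the second has expectation $np/2$. Therefore $R_n\le p/2+1/\sqrt n$.

\paragraph{End of the proof}
Since $t=(2-\kappa)p/4$, the last two bounds give
\[
b_n-\kappa R_n-t\ge t-\frac\kappa{\sqrt n}-\frac1{2n}-2\eta .
\]
For large $n$ the right side exceeds $t/2$. In that case $|D_n(0)-\E D_n(0)|\le t/2$ implies $D(0)-D_n(0)>\kappa R_n+t$, and \eqref{eq:centered} yields
\[
\Prob\big(D(0)-D_n(0)>\kappa R_n+t\big)\ge1-2e^{-nt^2/2}\longrightarrow1 .
\]
For $\kappa=1$, $t=1/400$ and $n=10^6$, that right side exceeds $0.0014>t/2$, and $2e^{-nt^2/2}=2e^{-25/8}<0.1$. This gives the numerical claim.\qed

\section{A NOTE ON THE DIMENSION}\label{app:dim}

Apart from their main theorem, \citet{cmdj} state the estimate $R_n=O(\sqrt{d/n})$. Chaining is not needed for this either, and the dimension can be removed. We combine the kernel bound of \citet[Lemma~22]{bartlett} with the contraction inequality of \citet{lt}, in the following form \citep[Lemma~26.9]{ssbd}: if $\psi:\R\to\R$ is $L$-Lipschitz and $T\subset\R^n$ is bounded, then
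\[
\E\sup_{y\in T}\sum_i\sigma_i\psi(y_i)\le L\,\E\sup_{y\in T}\sum_i\sigma_iy_i .
\]

\begin{proposition}
Let $L=e\,(1+r^2/s)$. For every $d$, $P$, $z$ and $n$, we have $R_n\le L/\sqrt n$ and $\E\Delta_n\le4L/\sqrt n$.
\end{proposition}

\begin{proof}
Let $k(x,c)=e^{-\|x-c\|^2/(r^2+s)}$, $q=1+r^2/s$ and $\beta=e^{r^2/(r^2+s)}\le e$. Then $g_c(x)=\psi(k(x,c))$, where $\psi(y)=|\beta y|^q/(1+|\beta y|^q)$. Since $\tau^{q-1}\le(1+\tau^q)^2$ for $\tau\ge0$, we have $|\psi'|\le\beta q\le L$. The Gaussian kernel is an inner product $k(x,c)=\langle\varphi(x),\varphi(c)\rangle$ of unit vectors in a Hilbert space. Contraction, applied given the sample, and the Cauchy--Schwarz inequality yield
\[
\E\sup_{c\in\R^d}\frac1n\sum_{i=1}^n\sigma_ig_c(X_i)\le\frac Ln\,\E\Big\|\sum_{i=1}^n\sigma_i\varphi(X_i)\Big\|\le\frac L{\sqrt n}.
\]
This bounds $R_n$. The suprema over $\R^d$ of $Pg_c-P_ng_c$ and of $P_ng_c-Pg_c$ are nonnegative, as one sees by letting $\|c\|\to\infty$. Their sum therefore bounds $\Delta_n$. By the argument of \eqref{eq:sym}, each has expectation at most $2L/\sqrt n$.
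\end{proof}

\end{document}
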